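# Finite-Depth Collapse in Normalized Attention Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peri-LN and nGPT divide the attention output by its norm. The synchronization theorem of Karagodin, Ge, Polyanskiy and Rigollet for these schemes relies on this norm almost surely never vanishing. We show that it vanishes with positive probability, already for identity weights. In every dimension and at every temperature, there is a smooth input distribution under which, with high probability, a positive fraction of the tokens merges into one direction at finite depth. Their condition $n\le e^\beta$ for unconditional synchronization can be relaxed to $n<1+\beta e^{\beta+1}$, and for Peri-LN with $\beta\ge1$ this is optimal up to one token. When the norm is stabilized by a parameter $\varepsilon$, nGPT can still contract these tokens by any prescribed power of $\varepsilon$.

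## 1 Introduction

A deep transformer can be modeled as a system of particles on the sphere, with depth in the role of time (Geshkovski et al., 2023). Karagodin, Ge, Polyanskiy and Rigollet (2025), cited below as KGPR, showed that the common normalization schemes fit into this model and differ only in the speed they assign to each token. Their comparison favors **Peri-LN** (Kim et al., 2025) and **nGPT** (Loshchilov et al., 2024). Both rescale the attention output $A_j$ to unit length, so tokens keep moving even when $A_j$ is small.

The rescaling is undefined when $A_j=0$. Theorem 3.1 of KGPR nevertheless describes the limit $t\to\infty$ for any number $n$ of tokens. It asserts that nGPT synchronizes almost surely from a uniform initialization. For Peri-LN with a Gaussian initialization, it asserts that almost surely either the tokens synchronize or some radial velocity has lower limit zero. A corollary removes the second alternative when $n\le e^\beta$. The points $A_j=0$ appear in a remark on the proof, which states that they can be excluded. This is plausible, because they form a set of codimension $d$. We therefore ask:

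<p align="center"><i>For how many tokens is it safe to normalize the attention output?</i></p>

**Related work.** Almost sure synchronization for Post-LN follows from Markdahl et al. (2018) and Criscitiello et al. (2024) when $d\ge3$, and from Polyanskiy et al. (2025) on the circle. Rigollet (2025) surveys these results and their extension by KGPR. Bruno et al. (2025) obtain mergers of clusters in finite rescaled time in the limit $\beta\to\infty$, whereas here $\beta$ is fixed and time is not rescaled. Normalized gradient flows are known to reach minimizers in finite time (Cortés, 2006), but the mergers below take place while the other tokens are still moving.

We borrow two tools. The first is the analysis of a homogeneous singularity in polar coordinates. It produces the limit directions of Antali and Stépán (2018), see also Cheesman et al. (2021), and the focusing attractors of Drivas and Mailybaev (2018). The second is pole placement from linear control (Wonham, 1967). Our task is to show that attention itself creates a focusing singularity, and to count the tokens it needs.

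**Our contributions.** We identify $1+\beta e^{\beta+1}$ as the threshold, up to one token, for the Peri-LN corollary of KGPR (Theorem 1). We then construct, for both schemes and all $d\ge2$ and $\beta>0$, an open set of input distributions for which a positive fraction of the tokens merges at finite depth (Theorem 2). Hence Theorem 3.1 of KGPR fails for these two schemes once $n$ is large. Finally, we show that the contraction survives the usual stabilization of the norm (Theorem 3).

## 2 Normalized attention dynamics

### 2.1 Attention and normalization

Let $d\ge2$, $\beta>0$ and $Q=K=V=I_d$. Token $j$ has direction $\theta_j\in\mathcal S^{d-1}$ and magnitude $r_j>0$. For a probability measure $\mu$ on the sphere and $x\in\mathbb R^d$, set
$$A_\mu(x)=\frac{\int y\,e^{\beta\langle x,y\rangle}\mu(dy)}{\int e^{\beta\langle x,y\rangle}\mu(dy)} .$$
The attention output of token $j$ is $A_j=A_{\mu(t)}(\theta_j)$, where $\mu(t)=\frac1n\sum_k\delta_{\theta_k(t)}$. Write $P_x=I-xx^\top$, $N_\varepsilon(a)=a/\sqrt{|a|^2+\varepsilon^2}$ and $N=N_0$. The two schemes are
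$$\dot\theta_j=\frac1{r_j}P_{\theta_j}N_\varepsilon(A_j),\qquad \begin{cases}\dot r_j=\langle\theta_j,N_\varepsilon(A_j)\rangle&\text{for Peri-LN},\\ r_j\equiv1&\text{for nGPT}.\end{cases}\tag{NA}$$
The model of KGPR has $\varepsilon=0$, which we assume except in Theorem 3. We set the nGPT step parameter to $\alpha_t\equiv1$, since a positive $\alpha_t$ only changes time.

### 2.2 Zeros of the attention output

**Lemma 1.**

(a) If $\theta_i\ne\theta_j$, then $\langle A_i-A_j,\theta_i-\theta_j\rangle>0$. In particular, all tokens with zero attention output have the same direction.

(b) If $m$ tokens have direction $\theta_j$, then
$$\Big(\sum_ke^{\beta\langle\theta_j,\theta_k\rangle}\Big)\langle\theta_j,A_j\rangle\ge me^\beta-\frac{n-m}{e\beta}.$$

*Proof.* The derivative $DA_\mu(x)$ is $\beta$ times the covariance of the tilted measure $\propto e^{\beta\langle x,y\rangle}\mu(dy)$. The function $\langle\theta_i-\theta_j,\cdot\rangle$ takes different values at $\theta_i$ and $\theta_j$, so its variance is positive under every tilt. Integrating along the segment from $\theta_j$ to $\theta_i$ gives (a). Part (b) follows from $se^{\beta s}\ge-1/(e\beta)$. ∎

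We say that a set $J$ of tokens **collapses at depth** $T<\infty$ if the solution exists on $[0,T)$, converges as $t\uparrow T$ to a state with positive magnitudes, and $A_j(T)=0$ for all $j\in J$. By Lemma 1, the tokens of $J$ then share one direction. Equation (NA) is undefined at this state, so the solution ends there.

## 3 Collapse at finite depth

### 3.1 The threshold

Set
$$n_\beta=1+\beta e^{\beta+1}.$$

**Theorem 1.** Let $m\ge1$.

(i) If $n<mn_\beta$, then no set of $m$ tokens collapses, for either scheme, any dimension and any initial state. If $n<n_\beta$, then all solutions are global, and both schemes synchronize almost surely under the initializations of KGPR.

(ii) Let $\beta\ge1$ and $d=2$. Suppose that $n>mn_\beta+1$, or that $n>mn_\beta$ and $n-m$ is even. Then under Peri-LN with standard Gaussian initialization, tokens $1,\dots,m$ collapse with positive probability.

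The first claim in (i) is Lemma 1. When $n<n_\beta$, the same lemma bounds $\langle\theta_j,A_j\rangle$ below by a positive constant on all configurations. The vector field is then smooth, so the proof of Theorem 3.1 of KGPR applies. Its second alternative is excluded because $\dot r_j\ge\langle\theta_j,A_j\rangle$ under Peri-LN. Part (ii) is the substantial direction and is proved in Appendix D.

For $\beta=1$ we have $n_1\approx8.39$. The Peri-LN corollary of KGPR, stated for $n\le2$, thus holds in all dimensions **if and only if $n\le8$**. For general $m$, Theorem 1 shows that $1/n_\beta$ is asymptotically the largest fraction of tokens that can collapse at once.

### 3.2 Every dimension and every temperature

**Theorem 2.** Let $d\ge2$ and $\beta>0$. There are an open spherical cap $B$, numbers $q,\rho_0>0$, and a nonempty weakly open set $\mathcal U$ of probability measures, each giving mass more than $q$ to $B$, with the following property. For every $n$ and both schemes, if $\mu(0)\in\mathcal U$ and $\max_k|r_k(0)-1|<\rho_0$, then the tokens that start in $B$ collapse at a common depth $T\le1$.

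**Corollary.** For every $d\ge2$ and $\beta>0$, the following hold.

(a) For all large $n$, more than $qn$ tokens collapse with positive probability, both for nGPT with uniform initialization and for Peri-LN with Gaussian initialization.

(b) There is a smooth positive density on the sphere such that, for i.i.d. unit tokens with this density, more than $qn$ tokens collapse with probability at least $1-Ce^{-n/C}$ under either scheme.

*Proof.* For large $n$, the initial states allowed in Theorem 2 form a nonempty open set, which gives (a). Smooth positive densities are weakly dense, so $\mathcal U$ contains one. It also contains a neighborhood of that density defined by finitely many continuous test functions. Hoeffding's inequality gives (b). ∎

On the event in (a) there is no solution for large $t$, so none of the conclusions of Theorem 3.1 of KGPR holds.

The mechanism is informally as follows. The field $A_\mu$ is the gradient of a convex function, and its zero in $\mathbb R^d$ moves with the tokens. When this zero is close to the sphere, $N(A_\mu)$ turns abruptly across a thin front. A moving front can overtake tokens and carry them along. Its width tends to zero as the zero of $A_\mu$ reaches the sphere, and everything it has collected is pressed into one point.

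## 4 Contraction with a stabilized norm

Implementations use $\varepsilon>0$, for which (NA) has no singularity at $A_j=0$. The tokens could in principle approach each other and separate immediately afterwards. In our examples they stay together.

**Theorem 3.** Let $d\ge2$, $\beta>0$ and $p\ge1$. The sets $B$ and $\mathcal U$ of Theorem 2 can be chosen so that the following holds for some $C,\tau,\varepsilon_0>0$. For every $n$ and $0<\varepsilon<\varepsilon_0$, if $\mu(0)\in\mathcal U$, then any two tokens $i,j$ that start in $B$ satisfy, under nGPT,
$$|\theta_i(t)-\theta_j(t)|\le C\varepsilon^p\,|\theta_i(0)-\theta_j(0)|\qquad\text{for all }t\in[\tau/2,\tau].$$

Post-LN, given by $\dot\theta_j=P_{\theta_j}A_j$, is the scheme that KGPR find most prone to representation collapse. Yet Lemma 1(a) shows that it satisfies
$$\frac12\frac d{dt}|\theta_i-\theta_j|^2=\langle A_i-A_j,\theta_i-\theta_j\rangle-\frac{\langle\theta_i,A_i\rangle+\langle\theta_j,A_j\rangle}2|\theta_i-\theta_j|^2\ge-|\theta_i-\theta_j|^2 .$$
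Thus Post-LN never contracts a pair of tokens by more than a factor $e^{-t}$, on any input. Peri-LN and nGPT admit no such bound. In particular, the limits on the speed of clustering in Theorem 4.3 of KGPR, which assume that all tokens lie in one narrow cone, do not extend to a cluster inside a larger configuration.

## 5 Limitations

**Theoretical limitations.** The threshold is shown to be sharp only for Peri-LN on the circle with $\beta\ge1$. This suffices to rule out a better dimension-free condition, but the thresholds for nGPT and for a fixed $d\ge3$ remain open. We refute Theorem 3.1 of KGPR for the equation as they state it. We do not claim that stabilized solutions, or solutions continued past the collapse, fail to synchronize eventually.

**Practical limitations.** We use continuous time and identity weights, and omit feed-forward layers. Our examples have more tokens than dimensions, and their probability under an isotropic initialization may be very small. We make no claim about how often collapse occurs in trained models.

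## Appendix A. Local dynamics near a zero

### A.1 Proof outline

Near a zero, the attention output approximately solves an equation that is homogeneous of degree zero. If that equation has an attracting ray pointing to the origin, then an open cone of initial data reaches the origin in finite time. We prove these two facts here and construct such a ray in Appendix B. Appendix C deduces Theorems 2 and 3. Appendix D gives a separate construction with the optimal number of tokens.

We call an operator *Hurwitz* if all its eigenvalues have negative real part.

### A.2 Attracting rays

**Lemma 2.** Let $z^*$ be a unit vector in a Euclidean space. Let $F$ be a smooth vector-valued function defined near $z^*$ on the unit sphere, with $F(z^*)=-\lambda z^*$ and $\lambda>0$. Suppose that $P_{z^*}DF(z^*)+\lambda I$ is Hurwitz on $z^{*\perp}$.

Then $z^*$ has arbitrarily small closed neighborhoods $\mathcal K$ in the sphere, each with an $\eta>0$, such that the following holds. Let $z(t)$ be a nonvanishing $C^1$ curve with $N(z(0))\in\mathcal K$, and suppose that $|\dot z-F(N(z))|\le\eta$ whenever $N(z)\in\mathcal K$. Then $N(z)$ stays in $\mathcal K$ and
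$$-2\lambda\le\tfrac d{dt}|z|\le-\lambda/2 .$$

*Proof.* With $\omega=N(z)$, we have $|z|\dot\omega=P_\omega\dot z$ and $\frac d{dt}|z|=\langle\omega,\dot z\rangle$. The field $P_\omega F(\omega)$ vanishes at $z^*$, and its linearization there is the given Hurwitz operator. Let $\mathcal K$ be a small sublevel set of a quadratic Lyapunov function for this operator. The field points strictly inward on $\partial\mathcal K$, and $|\langle\omega,F(\omega)\rangle+\lambda|\le\lambda/4$ on $\mathcal K$. By compactness, the inward pointing survives a perturbation of size $\eta\le\lambda/4$ if $\eta$ is small enough. ∎

### A.3 The equation for the attention output

Let $x(t)$ be a token, or a massless particle that obeys (NA). Put $a=A_{\mu(t)}(x)$, and let $w_k\propto e^{\beta\langle x,\theta_k\rangle}$ be the attention weights of $x$. Differentiation gives
$$\dot a=DA_{\mu(t)}(x)\dot x+\sum_kw_k\big[\dot\theta_k+\beta\langle x,\dot\theta_k\rangle(\theta_k-a)\big].\tag{1}$$

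A *singular pair* $(\mu^\circ,\theta)$ consists of a probability measure whose support $\Omega$ is finite and spans $\mathbb R^d$, and a unit vector $\theta\notin\Omega$ with $A_{\mu^\circ}(\theta)=0$. The set $\Omega$ lies in no affine hyperplane, since its convex hull contains $0$. Hence $DA_{\mu^\circ}$ is positive definite everywhere, and $\theta$ is the only zero of $A_{\mu^\circ}$. With the probability weights $w(y)\propto e^{\beta\langle\theta,y\rangle}\mu^\circ(y)$, define
$$H=\beta\sum_{y\in\Omega}w(y)\,yy^\top,\qquad v(y)=P_yN(A_{\mu^\circ}(y)),\qquad c=\sum_{y\in\Omega}w(y)\big[v(y)+\beta\langle\theta,v(y)\rangle y\big].$$

**Lemma 3.** Let $(\mu^\circ,\theta)$ be a singular pair and $\eta>0$. There is $\rho\in(0,1/2)$, independent of $n$, with the following property. If the Wasserstein distance $W_1(\mu(t),\mu^\circ)$, the numbers $|x-\theta|$ and $\varepsilon$, and the deviations of all magnitudes from $1$ are less than $\rho$, then
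$$|\dot a-HP_\theta N_\varepsilon(a)-c|\le\eta .$$

*Proof.* Let $\rho\to0$. Then $a\to0$, $DA_{\mu(t)}(x)\to H$ and $\dot x-P_\theta N_\varepsilon(a)\to0$. On a fixed small neighborhood of $\Omega$, the function $A_{\mu^\circ}$ is bounded away from zero, so the token velocities there converge uniformly to the continuous field $v$. All other tokens have speed at most $2$, and their total attention weight tends to zero. The sum in (1) therefore tends to $c$. ∎

## Appendix B. Construction of an attracting ray

**Proposition 1.** For every $d\ge2$ and $\beta>0$, there are singular pairs $(\mu^\circ,\theta)$ and unit vectors $u$, depending continuously on a parameter $\lambda\in[0,\lambda_0]$ with $\lambda_0>0$, such that:

- **(R1)** $HP_\theta u+c=-\lambda u$;
- **(R2)** $P_uHP_\theta+\lambda I$ is Hurwitz on $u^\perp$;
- **(R3)** $\langle H^{-1}\theta,u\rangle$ and $\langle H^{-1}\theta,\tilde u\rangle$ are nonzero and have the same sign, where $\tilde u=u-2\langle u,\theta\rangle\theta$.

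*Proof.* We place a narrow cluster around the north pole and an atom at the south pole. Let $k=d-1$, write vectors in $\mathbb R\times\mathbb R^k$ as (vertical, horizontal), and let $e=(1,0)$.

*Step 1. The shape of the cluster.* Choose distinct $\sigma_1,\dots,\sigma_k>0$ with sum $1$. If $k\ge2$, choose them so that $\prod_i\sigma_i<\frac14(2\beta k)^{-k}$. Let $Y$ equal $s$ with probability $1/(1+s^2)$ and $-1/s$ otherwise. Let $i$ be uniform on $\{1,\dots,k\}$ and independent of $Y$, and put $\xi=\sqrt{2k\sigma_i}\,Ye_i\in\mathbb R^k$. Then
$$\mathbb E\xi=0,\qquad\Sigma:=\tfrac12\mathbb E\xi\xi^\top=\operatorname{diag}(\sigma_1,\dots,\sigma_k).$$
For $|\zeta|<\min|\xi|$, define
$$b(\xi)=\frac{|\xi|^2-|\zeta|^2}2>0,\qquad g(\zeta)=\mathbb E\frac{\xi-\zeta}{b(\xi)},\qquad f(\xi)=\xi+\frac{\Sigma(\xi-\zeta)}{b(\xi)} .$$

When $s=1$, we have $g(0)=0$ and $Dg(0)=-2\mathbb E|\xi|^{-2}I$. Fix $s\ne1$ close to $1$. By the implicit function theorem, $g$ has a zero $\zeta$ with $Dg(\zeta)$ invertible, $|\zeta|^2\le1/(2\beta)$ and $\langle\zeta,\Sigma^{-1}\zeta\rangle\le1$.

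Every coordinate of this zero is nonzero. Indeed, $\zeta_i\,\mathbb E[1/b]=\mathbb E[\xi_i/b]$, and the two atoms on the $i$th axis have opposite first moments but different values of $b$.

At this zero, $\mathbb Ef=\Sigma g(\zeta)=0$. Therefore $\mathbb E\langle\xi,f\rangle=\mathbb E\langle\xi-\zeta,f\rangle\ge\mathbb E|\xi|^2=2$. Put
$$\Gamma=\frac{1+\beta}{2\beta}\,\mathbb E\langle\xi,f\rangle,\qquad\kappa_0=\frac{\Gamma-1-|\zeta|^2}k\ge\frac1{2\beta k}.$$

*Step 2. Pole placement.* For $\chi\in\mathbb R^k$,
$$\det(tI-\Sigma-\chi\zeta^\top)=\prod_i(t-\sigma_i)\,\Big(1-\sum_i\frac{\chi_i\zeta_i}{t-\sigma_i}\Big).$$
The $\sigma_i$ are distinct and the $\zeta_i$ are nonzero. By partial fractions, we can choose $\chi$ so that this polynomial equals $(t+\kappa_0)^k$. Taking the trace of $\Sigma+\chi\zeta^\top$ gives
$$\langle\zeta,\chi\rangle=|\zeta|^2-\Gamma.\tag{2}$$
From now on $(\zeta,\chi)$ varies near the point just constructed, which we call the base point.

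*Step 3. The singular pair.* For small $\delta>0$, let $\omega(\xi)=(\sqrt{1-\delta^2|\xi|^2},\delta\xi)$. Let $w$ be the mixture of the law of $\omega(\xi)$, with weight $w_+=(1+\mathbb E\sqrt{1-\delta^2|\xi|^2})^{-1}$, and the atom at $-e$. This measure has barycenter zero and its support spans $\mathbb R^d$. Set
$$\theta=\omega(\zeta),\qquad u=\omega(\chi),\qquad\mu^\circ(y)\propto e^{-\beta\langle\theta,y\rangle}w(y).$$
Then $(\mu^\circ,\theta)$ is a singular pair, and
$$A_{\mu^\circ}(x)=\frac{\sum_yw(y)\,y\,e^{\beta\langle x-\theta,y\rangle}}{\sum_yw(y)\,e^{\beta\langle x-\theta,y\rangle}} .$$

*Step 4. Expansion in $\delta$.* Below, $O(\delta^j)$ denotes $\delta^j$ times a function of $(\delta,\zeta,\chi)$ that is smooth up to $\delta=0$. Since $w_+=\frac12+O(\delta^2)$ and $\mathbb E\xi=0$,
$$H=\beta\begin{pmatrix}1+O(\delta^2)&O(\delta^3)\\O(\delta^3)&\delta^2\Sigma+O(\delta^4)\end{pmatrix}.\tag{3}$$

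Consider an atom $x=\omega(\xi)$. We have $x-\theta=(-\delta^2b(\xi)+O(\delta^4),\,\delta(\xi-\zeta))$, and $\langle x-\theta,y\rangle=O(\delta^2)$ for all $y\in\Omega$. Expanding the exponential gives
$$A_{\mu^\circ}(x)=H(x-\theta)+\big(O(\delta^4),O(\delta^5)\big)=\beta\delta^2\big(-b(\xi)+O(\delta^2),\ \delta\Sigma(\xi-\zeta)+O(\delta^3)\big).$$
We normalize and project. The vertical part of $v(x)$ is determined by $v(x)\perp x$, and we find
$$v(x)=\big(-\delta^2\langle\xi,f\rangle+O(\delta^4),\ \delta f+O(\delta^3)\big),\qquad\langle\theta,v(x)\rangle=\delta^2\langle\zeta-\xi,f\rangle+O(\delta^4).$$

At the south pole, $A_{\mu^\circ}(-e)=(-\tanh2\beta+O(\delta^2),\,O(\delta^3))$, again because $\mathbb E\xi=0$. Hence $v(-e)=(0,O(\delta^3))$. Finally, $P_\theta u=(-\delta^2\langle\zeta,\chi-\zeta\rangle+O(\delta^4),\ \delta(\chi-\zeta)+O(\delta^3))$.

Let $R$ be the vector $HP_\theta u+c$ with its vertical part divided by $\delta^2$ and its horizontal part divided by $\delta$. The expansions above give
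$$R=\Big(-\beta\langle\zeta,\chi-\zeta\rangle-\frac{1+\beta}2\mathbb E\langle\xi,f\rangle+\frac\beta2\langle\zeta,\mathbb Ef\rangle,\ \ \frac12\Sigma g(\zeta)\Big)+O(\delta^2).$$
By (2), $R$ vanishes at the base point when $\delta=0$. Its differential in $(\zeta,\chi)$ is onto there: the horizontal part depends only on $\zeta$ and has invertible derivative, and the vertical part has $\chi$-gradient $-\beta\zeta\ne0$. So for small $\delta$, the map $(\zeta,\chi)\mapsto HP_\theta u+c$ has a zero with surjective differential, and this zero tends to the base point as $\delta\to0$. This is (R1) for $\lambda=0$.

*Step 5. Conditions (R2) and (R3).* Parametrize $x\in u^\perp$ by its horizontal part $y$, so that $x=(-\delta\langle\chi,y\rangle,y)+O(\delta^3)$. Successively,
$$P_\theta x=\big(-\delta\langle\zeta,y\rangle+O(\delta^3),\ y+O(\delta^2)\big),\qquad HP_\theta x=\beta\big(-\delta\langle\zeta,y\rangle+O(\delta^3),\ \delta^2\Sigma y+O(\delta^4)\big).$$
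The horizontal part of $P_uHP_\theta x$ is therefore $\beta\delta^2(\Sigma+\chi\zeta^\top+O(\delta^2))y$. By Step 2, (R2) holds for small $\delta$ and $\lambda=0$.

By (3), $H=\beta D(\operatorname{diag}(1,\Sigma)+O(\delta^2))D$ with $D=\operatorname{diag}(1,\delta I)$. As $\delta\to0$, it follows that
$$\beta\langle H^{-1}\theta,u\rangle\to\Delta:=1+\langle\zeta,\Sigma^{-1}\chi\rangle=\frac{(-\kappa_0)^k}{\det\Sigma},\qquad\beta\langle H^{-1}\theta,\tilde u\rangle\to\Delta-2\big(1+\langle\zeta,\Sigma^{-1}\zeta\rangle\big).$$
If $k=1$, both limits are negative. If $k\ge2$, then $|\Delta|>4$ and the subtracted term lies in $[2,4]$. So (R3) holds for small $\delta$.

Fix such a $\delta$. By Step 4 and the implicit function theorem, (R1) has a continuous family of solutions $(\zeta,\chi)$ for small $\lambda\ge0$. Conditions (R2) and (R3) persist because they are open. ∎

## Appendix C. Proofs of Theorems 2 and 3

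### C.1 Proof of Theorem 2

*Step 1. The cone.* Fix $\lambda\in(0,\lambda_0]$ in Proposition 1. Let $\nu=\pm H^{-1}\theta$, with the sign chosen so that $\langle\nu,u\rangle>0$. By (R1) and (R2), Lemma 2 applies to $F(\omega)=HP_\theta\omega+c$ at $z^*=u$. Take $\mathcal K$ so small that $\langle\nu,\cdot\rangle>0$ on it. Let $\eta$ be given by Lemma 2, and $\rho$ by Lemma 3.

After decreasing $\rho$, we also have the following property.

$(\ast)$ *If $W_1(\mu,\mu^\circ)<\rho$ and $A_\mu$ vanishes at some point of the sphere, then no unit vector $x$ with $|x-\theta|<\rho$ has both $A_\mu(x)\ne0$ and $N(A_\mu(x))\in\mathcal K$.*

To see this, let $y$ be the zero. As $\rho\to0$ we have $y\to\theta$, because $\theta$ is the only zero of $A_{\mu^\circ}$. Thus $A_\mu(x)=H(x-y)+o(|x-y|)$. Also $\langle\theta,x-y\rangle=o(|x-y|)$, since $x-y\perp x+y$. Hence $\langle\nu,A_\mu(x)\rangle=o(|A_\mu(x)|)$, while $\langle\nu,\cdot\rangle$ is bounded below by a positive constant on $\mathcal K$.

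*Step 2. The initial data.* Put $\tau=\rho_0=\rho/4$. Since $\Omega$ spans $\mathbb R^d$, an arbitrarily small change of the weights $w$ makes their barycenter a positive multiple of $u$. So there is a measure $\mu^1$ with $W_1(\mu^1,\mu^\circ)<\rho/4$ and $A_{\mu^1}(\theta)=s_0u$, where $0<s_0\le\min(\lambda\tau/8,\rho)$.

By continuity, there are a small open cap $B$ centered at $\theta$ and a weakly open set $\mathcal U_0\ni\mu^1$ such that, for all $\mu\in\mathcal U_0$ and $x\in B$,
$$W_1(\mu,\mu^\circ)<\rho/4,\qquad|x-\theta|<\rho/4,\qquad N(A_\mu(x))\in\mathcal K,\qquad s_0/2<|A_\mu(x)|<2s_0 .$$
The set $\mathcal U=\{\mu\in\mathcal U_0:\mu(B)>q\}$ is open. It is nonempty for small $q$, as one sees by mixing a little of $\delta_\theta$ into $\mu^1$.

*Step 3. Collapse.* By $(\ast)$, no attention output vanishes initially. Let $[0,T)$ be the maximal interval of existence. Up to time $\min(T,\tau)$, directions move at speed at most $2$ and magnitudes at speed at most $1$, so Lemma 3 applies.

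For each token $j$ that starts in $B$, Lemma 2 shows that $N(A_j)$ stays in $\mathcal K$ and that $|A_j|$ decreases at rate at least $\lambda/2$. Hence $T\le4s_0/\lambda\le\tau/2$. The speeds are bounded, so the state converges as $t\uparrow T$, and maximality forces $A_k(T)=0$ for some $k$. Each $A_j(T)$ is either zero or has its direction in $\mathcal K$. Property $(\ast)$ rules out the second case. ∎

### C.2 Proof of Theorem 3

We show that the contraction gained while approaching the zero exceeds the expansion incurred while leaving it.

*Step 1. Constants independent of $\lambda$.* Let $J=P_\theta P_uH$, acting on $\theta^\perp$. The operators $J$ and $P_uHP_\theta|_{u^\perp}$ are the two compositions of $P_\theta:u^\perp\to\theta^\perp$ and $P_uH:\theta^\perp\to u^\perp$, so they have the same spectrum. By (R2) and compactness, there is $\kappa>0$ such that the eigenvalues of $J$ have real part below $-2\kappa$ for all $\lambda\in[0,\lambda_0]$.

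Consider the compact convex set
$$\mathcal D=\{HP_\theta(b-u):|b|\le1,\ \langle\nu,b\rangle\le0\}.$$
If $|b|\le1$ and $P_\theta b=P_\theta u$, then $b$ lies on the segment from $u$ to $\tilde u$, and (R3) gives $\langle\nu,b\rangle>0$. Thus $0\notin\mathcal D$. By compactness, there is $c_0>0$ with $\operatorname{dist}(0,\mathcal D)\ge3c_0$ for all $\lambda\in[0,\lambda_0]$.

Now fix $0<\lambda\le\min(\lambda_0,c_0)$ such that
$$\frac\kappa{2\lambda}-\frac\beta{c_0}\ge p .$$
Choose a Euclidean norm on $\theta^\perp$ with $\langle y,Jy\rangle_*\le-2\kappa|y|_*^2$. Choose a unit vector $\ell$ with $\langle\ell,\cdot\rangle\ge3c_0$ on $\mathcal D$.

We carry out the construction of C.1, taking $\mathcal K$ and then $\rho$ as small as required below, and we fix a large constant $K$. From now on, the constants $C$ do not depend on $n$, $\varepsilon$ or the initial data.

*Step 2. The approach.* Given the solution $\mu(t)$, consider the flow of $\dot x=P_xN_\varepsilon(A_{\mu(t)}(x))$ on the sphere. This flow transports the tokens. Let $x(0)\in B$ and $a=A_{\mu(t)}(x)$. A tangent vector $y$ carried by the flow satisfies
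$$\dot y=P_x\,DN_\varepsilon(a)\,DA_{\mu(t)}(x)\,y-\langle y,N_\varepsilon(a)\rangle x-\langle x,N_\varepsilon(a)\rangle y.\tag{4}$$

Take $\varepsilon<\min(\rho,s_0/(2K))$, and let $t_\varepsilon$ be the first time at which $|a|=K\varepsilon$. Before this time, $|N_\varepsilon(a)-N(a)|\le K^{-2}$. For large $K$ and small $\rho$, Lemmas 2 and 3 therefore apply. They give $t_\varepsilon\le\tau/2$, and on $[0,t_\varepsilon]$ they give $N(a)\in\mathcal K$ and $-2\lambda\le\frac d{dt}|a|\le0$. In particular,
$$\int_0^{t_\varepsilon}\frac{dt}{|a|}\ge\frac1{2\lambda}\log\frac{s_0}{2K\varepsilon}.$$

On this interval $|a|\le2\rho$. Moreover, $|a|DN_\varepsilon(a)$, $DA_{\mu(t)}(x)$ and $x$ are as close as we wish to $P_u$, $H$ and $\theta$. Put $\hat y=P_\theta y$, whose norm is comparable to $|y|$. By (4), $|a|\dot{\hat y}$ equals $J\hat y$ up to an error of norm at most $\kappa|\hat y|_*$. Hence $\frac d{dt}\log|\hat y|_*\le-\kappa/|a|$, and
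$$|y(t_\varepsilon)|\le C\varepsilon^{\kappa/(2\lambda)}|y(0)|.\tag{5}$$

*Step 3. The departure.* On $[t_\varepsilon,\tau]$, Lemma 3 and (R1) give
$$\dot a=HP_\theta\big(N_\varepsilon(a)-u\big)-\lambda u+E,\qquad|E|\le\min\Big(c_0,\frac{\lambda\langle\nu,u\rangle}{2|\nu|}\Big),$$
provided $\rho$ is small. The vector $\nu$ is orthogonal to the range of $HP_\theta$, so $\frac d{dt}\langle\nu,a\rangle\le-\lambda\langle\nu,u\rangle/2$. Hence $\langle\nu,a\rangle\le0$ from a time $t_1\le t_\varepsilon+C\varepsilon$ onward. Since $\dot a$ is bounded, $|a(t_1)|\le C\varepsilon$.

After $t_1$, the first term of $\dot a$ belongs to $\mathcal D$, and so $\frac d{dt}\langle\ell,a\rangle\ge3c_0-\lambda-c_0\ge c_0$. Therefore $|a(t)|\ge c_0(t-t_1)-C\varepsilon$, and
$$\int_{t_\varepsilon}^\tau\frac{dt}{\sqrt{|a|^2+\varepsilon^2}}\le C+\frac1{c_0}\log\frac1\varepsilon .$$
We have $\|DA_\mu\|\le\beta$ and $\|DN_\varepsilon(a)\|\le(|a|^2+\varepsilon^2)^{-1/2}$. Equation (4) then gives $|y(t)|\le C\varepsilon^{-\beta/c_0}|y(t_\varepsilon)|$ for $t\in[t_\varepsilon,\tau]$.

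Together with (5), this bounds the derivative of the flow map on $B$ by $C\varepsilon^p$ for all $t\in[\tau/2,\tau]$. Integrating along the geodesic in $B$ between two tokens completes the proof. ∎

## Appendix D. Proof of Theorem 1(ii)

Here $d=2$ and $\theta=(1,0)$. We consider states $X^*$ in which tokens $1,\dots,m$ have direction $\theta$, magnitude $1$ and zero attention output. The other $L=n-m$ tokens sit at angles $\psi_1,\dots,\psi_L\notin2\pi\mathbb Z$. Their attention outputs are nonzero by Lemma 1.

With $\gamma(\psi)=e^{\beta\cos\psi}(\cos\psi,\sin\psi)$, the zero condition reads
$$\sum_l\gamma(\psi_l)=-me^\beta\theta.\tag{6}$$
Let $Z=me^\beta+\sum_le^{\beta\cos\psi_l}$. Write $\dot\psi_l$ for the angular velocities at $X^*$, and set
$$H=DA_\mu(\theta),\qquad M=H+\frac{me^\beta}ZI,\qquad c=\frac1Z\sum_l\dot\psi_l\,\gamma'(\psi_l).$$
Suppose the first $m$ tokens are given tangent velocities $v_j$ with mean $\bar v$. By (1), at $X^*$ we have $\dot A_j=Hv_j+\frac{me^\beta}Z\bar v+c$.

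*Step 1. A criterion for collapse.* Suppose that $u=(\cos\varphi,\sin\varphi)$ and $\lambda>0$ satisfy
$$MP_\theta u+c=-\lambda u,\qquad\cos\varphi\,(M_{22}\cos\varphi-M_{12}\sin\varphi)+\lambda<0.\tag{7}$$
We show that tokens $1,\dots,m$ then collapse from an open set of initial states.

Let $z_0$ be the mean of $A_1,\dots,A_m$. Let $z_j=P_\theta(\theta_j-\bar\theta)$, where $\bar\theta$ is the mean of $\theta_1,\dots,\theta_m$. The vector $z=(z_0,z_1,\dots,z_m)$ lies in the subspace $\sum_{j\ge1}z_j=0$.

As the state tends to $X^*$, we have $A_j=z_0+Hz_j+o(|z|)$. For $N(z)$ near $z^*=(u,0)$, it follows that $\dot z=F(N(z))+o(1)$, where
$$F_0=MP_\theta\bar u+c,\qquad F_j=P_\theta(u_j-\bar u),\qquad u_j=N(z_0+Hz_j),$$
and $\bar u$ is the mean of the $u_j$.

By (7), $F(z^*)=-\lambda z^*$. The operator $P_{z^*}DF(z^*)$ is block diagonal. It acts as $P_uMP_\theta$ on $z_0\in u^\perp$ and as $P_\theta P_uH$ on each $z_j$. These blocks are the scalars $\cos\varphi\,(M_{22}\cos\varphi-M_{12}\sin\varphi)$ and $\cos\varphi\,(H_{22}\cos\varphi-H_{12}\sin\varphi)$. The second is at most the first, so Lemma 2 applies.

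Now displace $X^*$ by $-h$ times the velocity in which the first $m$ tokens move with $P_\theta u$ and the others with $\dot\psi_l$. The new state has $z=h\lambda z^*+o(h)$. For small $h>0$, every state in a neighborhood of it has $N(z)\in\mathcal K$ and $|z|=O(h)$.

From such a state, the solution stays within $O(h)$ of $X^*$ for a time $2|z(0)|/\lambda$, and the other attention outputs stay away from zero. By Lemma 2, $z$ reaches $0$ within this time. Before then, $A_1,\dots,A_m$ are nonzero and of size comparable to $|z|$. So the first $m$ tokens collapse. An open set of states has positive Gaussian measure, so it remains to satisfy (7).

*Step 2. Reduction to one moving token.* Put $s=M_{12}/M_{22}$. We claim that (7) can be arranged if $c_2\neq0$ and
$$s>0,\qquad s\,\frac{8+3s^2}{8+4s^2}<\frac{c_1}{c_2}<s.\tag{8}$$

Choose $\varphi\in(0,\pi/2)$ with $\cot\varphi=s/2$, and write $\lambda=tM_{22}$. The inequality in (7) becomes $t<\cos^2\varphi=s^2/(4+s^2)$, and
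$$MP_\theta u+\lambda u=M_{22}\sin\varphi\,\big(s(1+t/2),\ 1+t\big).$$
As $t$ ranges over $(0,\cos^2\varphi)$, the ratio of the two coordinates ranges over the interval in (8). So for some such $t$ this vector is parallel to $c$. Replacing $u$ by $-u$ reverses the vector and preserves the inequality in (7). Multiplying the magnitudes of the last $L$ tokens by a common factor rescales $c$ and leaves $M$ unchanged. This proves the claim.

If $\dot\psi_1\ne0$, we can make the tokens at $\psi_2,\dots,\psi_L$ arbitrarily slow by giving them large magnitudes. The ratio $c_1/c_2$ then tends to
$$\varsigma(\psi_1):=\frac{\gamma_1'(\psi_1)}{\gamma_2'(\psi_1)}=\frac{\sin\psi_1\,(1+\beta\cos\psi_1)}{\beta\sin^2\psi_1-\cos\psi_1}.$$
It therefore suffices to find a solution of (6) with $\dot\psi_1\ne0$ at which (8) holds with $\varsigma(\psi_1)$ in place of $c_1/c_2$.

*Step 3. A symmetric solution.* Let $\psi^*=\arccos(-1/\beta)\in(\pi/2,\pi]$. The function $\gamma_1$ attains its minimum $-1/(e\beta)$ at $\psi^*$.

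Take $\psi_1=\psi^*$ and $\psi_2=-\psi^*$, and put one token at $\pi$ if $L$ is odd. Put the remaining tokens in $K$ pairs at $\pm\bar\psi$. Since $L>e^2$, we have $K\ge3$. The second coordinate of (6) holds by symmetry, and the first becomes
$$me^\beta-\frac2{e\beta}-e^{-\beta}\mathbf 1_{L\text{ odd}}+2K\gamma_1(\bar\psi)=0 .$$
At $\bar\psi=\pi/2$, the left side is at least $e-3/e>0$. At $\bar\psi=\psi^*$ it is negative, because the hypothesis on $n$ gives $2K+2>m\beta e^{\beta+1}$. So there is a solution $\bar\psi\in(\pi/2,\psi^*)$.

Both coordinates of $\gamma'(\bar\psi)$ are nonzero, so $\gamma'(\bar\psi)$ and $\gamma'(-\bar\psi)$ are linearly independent. We may therefore solve (6) analytically for the last pair of angles, as the other $L-2$ angles range over a small ball $\mathcal B$.

*Step 4. Breaking the symmetry.* We have $M_{12}=\frac\beta Z\sum_l\phi(\psi_l)$ with $\phi(\psi)=\gamma_2(\psi)\cos\psi$. This sum vanishes at the symmetric solution.

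Increase $\psi_2$ at unit speed, letting the last pair adjust. The functions $\gamma_2'$ and $\phi'$ are even. By the second coordinate of (6), the two speeds of the last pair add up to $-\gamma_2'(\psi^*)/\gamma_2'(\bar\psi)$. Hence
$$\frac{\partial}{\partial\psi_2}\sum_l\phi(\psi_l)=\gamma_2'(\psi^*)\Big[\frac{\phi'}{\gamma_2'}(\psi^*)-\frac{\phi'}{\gamma_2'}(\bar\psi)\Big],\qquad\frac{\phi'}{\gamma_2'}=\cos\psi+\frac{\sin^2\psi}{\beta\sin^2\psi-\cos\psi}.$$
On $[\pi/2,\pi]$, the last function is strictly decreasing and $\gamma_2'<0$. So the derivative is nonzero.

Consequently, $(\psi_1,s)$ takes every value near $(\psi^*,0)$ on $\mathcal B$. Choose $\psi_1$ slightly below $\psi^*$, so that $\varsigma(\psi_1)$ is small and positive. Then choose $s$ slightly above $\varsigma(\psi_1)$. This shows that (8), with $\varsigma(\psi_1)$ in place of $c_1/c_2$, holds on a nonempty open subset of $\mathcal B$.

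*Step 5. The chosen token moves.* The velocity $\dot\psi_1$ is a positive multiple of
$$G=-m\sin\psi_1\,e^{\beta\cos\psi_1}+\sum_{l\ge2}\gamma_2(\psi_l-\psi_1).$$
Suppose that $G$ vanishes on the open set of Step 4. By analyticity it vanishes on all of $\mathcal B$.

Fix $\psi_1=\psi^*$. By Lagrange multipliers for the constraint (6), at each point of this slice there is $\ell\in\mathbb R^2$ with $\gamma_2'(\psi_l-\psi^*)=\langle\ell,\gamma'(\psi_l)\rangle$ for all $l\ge2$. Starting from the symmetric solution, vary only $\psi_2$ and the last pair. Another pair stays at $\pm\bar\psi$ and determines $\ell$, so $\ell$ is constant. Thus
$$\gamma_2'(\psi-\psi^*)=\langle\ell,\gamma'(\psi)\rangle$$
for all $\psi$ in an interval.

The left side is a nonzero trigonometric polynomial times $e^{\beta\cos(\psi-\psi^*)}$. The right side is a trigonometric polynomial times $e^{\beta\cos\psi}$. So $e^{\beta(\cos(\psi-\psi^*)-\cos\psi)}$ would be a rational function of $e^{i\psi}$. This is impossible, because the exponential of a nonconstant Laurent polynomial has an essential singularity.

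Hence $\dot\psi_1\ne0$ at some point of the open set of Step 4. Steps 2 and 1 now complete the proof. ∎
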